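# Worst-class training without a mistake bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Class focused online learning (CFOL) trains for the worst-performing class by letting a bandit algorithm choose the class of each example. Its guarantee assumes that the model makes few mistakes on every sequence of examples. We ask what happens when the model simply fits the examples it has seen. For $k$ classes, $T$ rounds and a robust loss of VC dimension $d$, we determine the worst-class risk at every admissible step-size, up to logarithmic factors. The best step-size gives $k/T+\min\{\sqrt{d/T},\,d\sqrt k/T\}$, compared with $dk/T$ for uniform sampling. No sampler that orders the classes by CFOL's cumulative loss estimates does better. We also show that CFOL with empirical risk minimization converges to the minimax risk when the data cannot be fitted.

## 1 Introduction

Adversarial training can leave some classes far less robust than the average. Pethick, Chrysos and Cevher (2023) address this with CFOL, which keeps the training procedure and lets Exp3 (Auer et al., 2002) decide which class to sample next. Their convergence theorem assumes a mistake bound that holds for every sequence of examples.

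A model that is trained to fit its data has no such guarantee. The authors point to this difficulty in their Appendix C.1. Their best step-size is smaller than the theory prescribes, and they suggest that a small step-size makes the sampler mild enough to compensate for the missing mistake bound.

We take up the question that this suggests. *Can a small step-size replace the mistake bound, and at what price?* Our contributions are the following.

- For every learner that interpolates its training data, we bound the worst-class risk of CFOL as a function of the step-size (Theorem 1). The bound is tight at every step-size, up to logarithms (Theorem 3). In some regimes the prescribed step-size fails and a smaller one succeeds.
- The tuned rate is optimal among all samplers that favor classes with larger cumulative loss estimates. With uniform exploration, voting over the iterates does not help either (Theorem 4).
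- Without interpolation, CFOL with empirical risk minimization (ERM) comes within $\varepsilon$ of the minimax risk in $\widetilde O(d/\varepsilon^3+k/\varepsilon^4)$ rounds (Theorem 2).

| Sampling scheme | Examples needed for worst-class risk $\varepsilon$ |
|---|---|
| Uniform, with or without reweighting (folklore) | $dk/\varepsilon$ |
| CFOL, best step-size (this work) | $k/\varepsilon+(d/\varepsilon)\min\{\sqrt k,1/\varepsilon\}$ |
| Any monotone sampler (this work) | at least as many as CFOL |
| Boosting over classes (Blum et al., 2017) | $(d+k)/\varepsilon$ |

*Table 1: Rates with a worst-case interpolating learner, omitting logarithms.*

## 2 Related work

**Minimizing the maximum.** Shalev-Shwartz and Wexler (2016) pair a bandit sampler over examples with a mistake-bounded learner, and CFOL moves this scheme to classes. The related guarantees of Sagawa et al. (2020), Haghtalab et al. (2022) and Abernethy et al. (2022) also use an online learner for the model.

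**Multi-distribution learning.** Purpose-built algorithms need $\widetilde O((d+k)/\varepsilon)$ examples in the realizable case (Blum et al., 2017) and $\widetilde O((d+k)/\varepsilon^2)$ in general (Zhang et al., 2024). We do not improve these rates. Theorem 4 shows that the first cannot be reached by attaching a monotone sampler to an arbitrary interpolating learner. Haghtalab et al. (2025) also encounter a rate $d\sqrt k/\varepsilon$, caused there by having few rounds of adaptivity. Our samplers adapt after every example.

**ERM under changing distributions.** Analyzing each class separately bounds the mistakes of an interpolating learner by $\widetilde O(dk)$. The smoothed analysis of Block et al. (2024) gives $\widetilde O(k\sqrt{dT})$. These are the best earlier bounds we know for adaptively chosen classes, and neither shows any gain over uniform sampling.

For non-adaptive drift of size $\eta$ per round, the known error rates are about $\sqrt{\eta d}$ in the realizable case and $(\eta d)^{1/3}$ in general (Helmbold and Long, 1994; Barve and Long, 1997). For the adaptive drift of Exp3, our corresponding terms are $\eta d$ and $\sqrt{\eta d}$.

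The proof of Theorem 2 borrows sliding windows from the drift literature, and weighted uniform convergence from Zhang et al. (2024). Our hard instances use the rare points of Ehrenfeucht et al. (1989).

## 3 Problem formulation and preliminaries

**Notation.** Throughout, $k,T\ge2$ and $d\ge1$. The letters $C,c$ denote positive absolute constants that may change between lines. For a failure probability $\delta$ we write $\iota=\log(ekT/\delta)$. The usual measurability conditions are assumed.

Class $y\in[k]$ has an input distribution $P_y$, which may be a population or an empirical distribution. For an attack set $\mathcal S$, the robust loss and class risk of a model $h_\theta$ are
$$\ell(\theta,x,y)=\max_{\xi\in\mathcal S}\mathbb 1\{h_\theta(x+\xi)\ne y\},\qquad L_y(\theta)=\mathbb E_{x\sim P_y}\,\ell(\theta,x,y).$$
The functions $\ell(\theta,\cdot)$, restricted to the examples that can occur, have VC dimension at most $d$.

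In round $t$ the learner chooses $\theta^t$ from the past examples. The sampler then draws $y^t\sim p^t$ and $x^t\sim P_{y^t}$. Write $z^t=(x^t,y^t)$ and $\ell^t=\ell(\theta^t,z^t)$, and call the round a *mistake* if $\ell^t=1$. We study
$$R_T=\max_{y\in[k]}\frac1T\sum_{t=1}^TL_y(\theta^t).$$
Pethick et al. bound this same quantity before subsampling an ensemble from the iterates.

## 4 Method

We leave CFOL unchanged. With step-size $\eta$ and mixing parameter $\gamma$, it computes
$$\widehat G^t_y=\sum_{s<t}\frac{\mathbb 1\{y^s=y\}\,\ell^s}{p^s_y},\qquad q^t_y\propto\exp(\eta\widehat G^t_y),\qquad p^t_y=\frac\gamma k+(1-\gamma)q^t_y .$$
The sign in the exponent follows the original analysis, in which losses are rewards for the sampler. That analysis requires $\eta\le\gamma/k$, and we call such step-sizes admissible.

### 4.1 Convergence rate

We replace the mistake bound by the following condition.

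**Assumption 1 (interpolation).** For every $t$, the model $\theta^t$ has zero loss on $z^1,\dots,z^{t-1}$.

To see what to expect, ignore logarithms. Exploration limits the cumulative risk, summed over all classes, to about $dk$. Once the sampler's leading estimates reach a level $B$, a class needs cumulative risk about $B$ to attract extra samples. At most $dk/B$ classes can do so, and each causes only about $d$ mistakes. The level therefore rises by at most $d^2k/B$ more. The two contributions balance at $B=d\sqrt k$.

Define
$$\rho(\eta)=\min\left\{1,\ \frac{dk}{T},\ \frac1{\eta T}+d\min\Big\{\eta,\frac{\sqrt k}{T}\Big\}\right\}.$$

**Theorem 1.** *Run CFOL with $\gamma=1/2$ and $0<\eta\le1/(2k)$. Under Assumption 1, with probability at least $1-\delta$,*
$$R_T\le C\iota^2\rho(\eta).$$

The proof is in Appendix A. The infimum of $\rho(\eta)$ over admissible step-sizes is, up to a constant,
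$$\rho^*=\min\left\{1,\ \frac kT+\min\Big\{\sqrt{\frac dT},\frac{d\sqrt k}{T}\Big\}\right\}.$$
This order is attained by $\eta=\min\{1/(2k),(dT)^{-1/2}\}$ when $T\le dk$, and by $\eta=1/(2k)$ otherwise.

### 4.2 Convergence without interpolation

When no model fits the data, we compare with the value of the game,
$$v^*=\max_{p\in\Delta_k}\inf_\theta\sum_yp_yL_y(\theta)\ \le\ \inf_\theta\max_yL_y(\theta).$$

**Theorem 2.** *Let $\theta^t$ minimize the total loss on $z^1,\dots,z^{t-1}$, with ties broken by a fixed function of that multiset. Run CFOL with $0<\eta\le1/(8k)$ and $\gamma=(\eta k)^{1/3}$. With probability at least $1-\delta$,*
$$R_T\le v^*+C\iota\Big(\frac1{\eta T}+\sqrt{\eta d}+(\eta k)^{1/3}\Big).$$

Taking $\eta$ of order $\min\{\varepsilon^2/d,\varepsilon^3/k\}$, up to logarithms, gives the rate stated in the introduction.

## 5 Lower bounds

The following instances contain a model with zero risk on every class. The proofs are in Appendix B.

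**Theorem 3.** *For all $k,d,T$ and $0<\eta\le1/(2k)$, there are an instance and an interpolating learner for which CFOL with $\gamma=1/2$ satisfies, with probability at least $1/2$,*
$$R_T\ge \frac{c\,\rho(\eta)}{\log^2(kT)}.$$

Call a sampler *monotone* if $p^t_y\ge p^t_{y'}$ whenever $\widehat G^t_y\ge\widehat G^t_{y'}$. It may otherwise depend on the past in any way. This includes CFOL with any $\eta$ and $\gamma$. It also includes follow-the-regularized-leader on $\widehat G^t$ with any symmetric, strictly convex regularizer and any step-size schedule.

**Theorem 4.** *For all $k,d,T$ there are an instance and an interpolating learner, depending only on the multiset of past examples, with the following properties.*

*(a) For every monotone sampler, $R_T\ge c\rho^*/\log^2k$ with probability at least $1/2$.*

*(b) Suppose also that $p^t_y\ge1/(2k)$ always. Then, with probability at least $1/2$, some class has a set of mass at least $c\rho^*/\log^2k$ that all of $\theta^1,\dots,\theta^T$ misclassify.*

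**Discussion.** Take $d=k^2$ and $T=k^{5/2}$ with $k$ large. The step-size of Pethick et al. is at least of order $(kT)^{-1/2}$ for any mistake bound up to $T$. At that step-size $\rho(\eta)=1$, so the risk can be of order $1/\log^2k$. The smaller step-size $(dT)^{-1/2}$ guarantees $\widetilde O(k^{-1/4})$. This supports their suggested explanation.

Pethick et al. also consider a variant that samples classes uniformly and reweights the losses. Its gradient agrees with that of CFOL in expectation. However, an interpolating model minimizes every reweighted loss, so the first instance in Appendix B.1 forces risk $c\min\{1,dk/T\}$. For interpolating learners, sampling can therefore beat reweighting by a factor $\sqrt k$, up to logarithms.

## 6 Conclusion

A suitable step-size does replace the mistake bound. For interpolating learners, the price relative to the optimal sample complexity is a factor $\min\{\sqrt k,1/\varepsilon\}$ on the dimension term, and every monotone sampler pays it. The lower bounds concern the worst interpolating learner, so a particular optimizer may do better. We have not shown that Theorem 2 is tight.

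## A Convergence analysis

### A.1 Preliminaries and notation

| Symbol | Meaning |
|---|---|
| $L^t_y$ | $L_y(\theta^t)$ |
| $G_y$ and $\widehat G_y$ | $\sum_{t\le T}L^t_y$ and $\widehat G_y^{T+1}$ |
| $N^t_y$ | one plus the number of draws of class $y$ before round $t$ |
| $u^t$ | the *level* $\eta^{-1}\log\big(k^{-1}\sum_y\exp(\eta\widehat G^t_y)\big)$ |

We may draw $T$ examples of each class in advance and reveal them in order. "With high probability" means with probability at least $1-\delta/10$. Each proof uses fewer than ten such events.

**Lemma 1.** *Consider $O(k)$ adapted sequences $X_t\in[0,B]$ with conditional means $\mu_t$. With high probability, for every sequence and every interval $I\subseteq[T]$, each of $\sum_IX_t$ and $\sum_I\mu_t$ is at most twice the other plus $CB\iota$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Therefore
$$\mathbb E\exp\Big(\sum_I\frac{X_t-2\mu_t}{B}\Big)\le1,\qquad\mathbb E\exp\Big(\sum_I\frac{\mu_t/2-X_t}{B}\Big)\le1.\tag{1}$$
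Apply Markov's inequality and a union bound. ∎

Since $\sum_t\mathbb 1\{y^t=y\}/N^t_y\le1+\log T$, Lemma 1 gives, with high probability,
$$\sum_{t\le T}p^t_y/N^t_y\le C\iota\quad\text{for all }y.\tag{2}$$

The level starts at $0$ and never decreases. It satisfies
$$q^t_y=\tfrac1k\exp\big(\eta(\widehat G^t_y-u^t)\big),\qquad u^t\le\max_y\widehat G^t_y\le u^t+\frac{\log k}\eta .\tag{3}$$

**Lemma 2.** *Let $\gamma\le1/2$ and $\eta\le\gamma/k$. A mistake raises the level by at most $(1+\eta k/\gamma)/(1-\gamma)\le4$. Moreover,*
$$\|p^{t+1}-p^t\|_1\le8\eta,\qquad p^t_y\le\tfrac1k+4\eta N^t_y .$$

*Proof.* A mistake on class $y$ multiplies the sum of the weights by $1+\Delta$, where
$$\Delta=q_y(e^{\eta/p_y}-1)\le\eta\,\frac{q_y}{p_y}\Big(1+\frac\eta{p_y}\Big)\le\eta\,\frac{1+\eta k/\gamma}{1-\gamma}\le4\eta .$$
The level rises by $\eta^{-1}\log(1+\Delta)$. The probability $q_y$ rises by at most $\Delta$, and all others fall. Rounds without a mistake change nothing. ∎

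The next lemma limits how an interpolating model can distribute its error over the classes.

**Lemma 3.** *There is $a=C\iota$ such that, with high probability, for all $t\le T$ and all $\theta$ with zero loss on $z^1,\dots,z^{t-1}$,*
$$\sum_y\big(N^t_yL_y(\theta)-a\big)_+\le ad .$$

*Proof.* We use the double sampling argument of Blumer et al. (1989). Fix a nonempty $J\subseteq[k]$ and counts $(n_y)_{y\in J}$ with sum at most $T$. Suppose some $\theta$ fits the first $n_y$ examples of each $y\in J$, yet $\sum_Jn_yL_y(\theta)\ge v\ge8$.

By Chebyshev's inequality, this $\theta$ makes at least $v/2$ errors on an independent copy of the sample with probability at least $1/2$. Swap each example with its copy at random. There are at most $(2T+1)^d$ loss patterns by Sauer's lemma, so the supposed event has probability at most $2(2T+1)^d2^{-v/2}$.

There are at most $(k(T+1))^s$ choices of $J$ and counts with $|J|=s$. Take $v=C\iota(d+s)$ and a union bound. Since $N_y^t=n_y+1$, we obtain $\sum_JN^t_yL_y(\theta)\le a(d+|J|)$ for all $J$, $t$ and interpolating $\theta$. Now choose $J=\{y:N^t_yL_y(\theta)>a\}$. ∎

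Let $\widehat L^t_y(\theta)$ be the mean loss of $\theta$ on the examples of class $y$ drawn before round $t$, or $0$ if there are none.

**Lemma 4.** *With high probability, for all $t\le T$ and all $\theta$,*
$$\sum_yN^t_y\big(L_y(\theta)-\widehat L^t_y(\theta)\big)^2\le C(d+k)\iota .$$

*Proof.* Fix counts $n_y$ with sum at most $T$ and a unit vector $v\in\mathbb R^k$. The quantity $\sum_yv_y\sqrt{n_y}\,(L_y-\widehat L_y)(\theta)$ is a weighted sum of independent centered losses, and the squared weights sum to at most $1$.

By symmetrization and the lemmas of Sauer and Massart, its supremum over $\theta$ has mean at most $C\sqrt{d\log(T+1)}$. By McDiarmid's inequality, the supremum exceeds its mean by $x$ with probability at most $e^{-2x^2}$.

Take a union bound over the at most $(T+1)^k$ count vectors and a $\frac12$-net of the sphere of size at most $5^k$. This proves the claim with $n_y$ in place of $N_y^t$. Finally, $N_y^t\le2n_y$ if $n_y\ge1$, and every other class contributes at most $1$. ∎

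### A.2 Proof of Theorem 1

Put $d^t_y=(N^t_yL^t_y-a)_+$. By Lemma 3,
$$L^t_y\le\frac{a+d^t_y}{N^t_y},\qquad\sum_yd^t_y\le ad.\tag{4}$$
Since $p_y^t\ge1/(2k)$, Lemma 1 gives the following with high probability.

1. Each of $G_y$ and $\widehat G_y$ is at most twice the other plus $Ck\iota$.
2. $N^t_y\ge t/(8k)$ for all $t\ge t_0:=Ck\iota$.
3. Any interval $I$ contains at most $2\sum_I\langle p^t,L^t\rangle+C\iota$ mistakes.

By (3) and the first item,
$$TR_T\le2u^{T+1}+2\eta^{-1}\log k+Ck\iota.\tag{5}$$

**Total risk.** By (4) and the second item,
$$G_y\le Ck\iota^2+g_y,\qquad g_y:=\sum_{t\le T}\frac{8k\,d^t_y}{t},\qquad\sum_yg_y\le Cdk\iota^2.\tag{6}$$
In particular $R_T\le C\iota^2dk/T$.

**First bound on the level.** For $t\ge t_0$, Lemma 2 gives $p^t_y/N^t_y\le8/t+4\eta$. Hence
$$\langle p^t,L^t\rangle\le a\sum_y\frac{p^t_y}{N^t_y}+ad\Big(\frac8t+4\eta\Big).$$
Sum over $t$ and use (2). Each mistake raises the level by at most $4$, so
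$$u^{T+1}\le C\iota^2(k+d+\eta dT).\tag{7}$$

**Second bound on the level.** Let $B=C_1\iota^2(k+d\sqrt k)$ with $C_1$ large, and let $J=\{y:\widehat G_y>B\}$. By (6) and the first item, $g_y\ge B/4$ for $y\in J$. Thus $|J|\le C\sqrt k$.

Let $s\le T$ be the first round with $u^s\ge B$. If there is none, then $u^{T+1}\le B+4$. Otherwise $u^s\le B+4$, and (3) gives $p^t_y\le1/k$ for all $t\ge s$ and $y\notin J$. By (2), (4) and (6),
$$\sum_{t\ge s}\langle p^t,L^t\rangle\le\frac1k\sum_yG_y+a(d+1)\sum_{y\in J}\sum_t\frac{p^t_y}{N^t_y}\le C\iota^2(k+d\sqrt k).$$
In both cases, the third item and Lemma 2 give
$$u^{T+1}\le C\iota^2(k+d\sqrt k).\tag{8}$$

Insert the smaller of (7) and (8) in (5). The terms $k$ are at most $1/\eta$. If $\eta T\ge1$, the term $d$ in (7) is at most $\eta dT$. If $\eta T<1$, then $R_T\le1<1/(\eta T)$ already. Together with $R_T\le\min\{1,C\iota^2dk/T\}$, this proves the theorem. ∎

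### A.3 Proof of Theorem 2

We may assume $\eta T\ge1$. Note that $\gamma\le1/2$ and $\eta k/\gamma=\gamma^2$.

**The sampler.** By Lemma 2, a mistake raises the level by at most $1+3\gamma$. The increments of $\widehat G_y^t$ have conditional mean $L^t_y$ and conditional second moment at most $k/\gamma$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb E\exp\big(\eta(G_y-\widehat G_y-\gamma^2T/2)\big)\le1.$$
Combine Markov's inequality, (3), and Azuma's inequality for the number of mistakes. With high probability,
$$TR_T\le\sum_t\langle p^t,L^t\rangle+4\gamma T+C\iota/\eta+C\sqrt{T\iota}.\tag{9}$$

**The learner.** Let $w=\lceil\gamma/\eta\rceil$, so that $\eta w\le2\gamma$ and $k/w\le\gamma^2$. For $t>w$, let $\nu^t_y$ count the draws of class $y$ in rounds $t-w,\dots,t-1$. Use Lemma 2, and apply Azuma's inequality to each of the $2^k$ sign vectors. With high probability,
$$\|p^t-\nu^t/w\|_1\le8\eta w+C\sqrt{k\iota/w}\le C\gamma\sqrt\iota.\tag{10}$$

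Let $\Phi^t$ be the least total loss on $z^1,\dots,z^{t-1}$. We claim that, with high probability, for all $t>w$,
$$\langle\nu^t,\widehat L^t(\theta^t)\rangle-C\sqrt{wk\iota}\ \le\ \sum_{s=t-w}^{t-1}\ell(\theta^t,z^s)\ \le\ \Phi^t-\Phi^{t-w}.\tag{11}$$
The right inequality holds because $\theta^t$ has total loss $\Phi^t$ and has loss at least $\Phi^{t-w}$ before the window.

For the left inequality, fix count vectors $\nu\le n$ with $\sum_y\nu_y=w$. Condition on the multiset of the first $n_y$ examples of each class. This fixes the learner's output on those examples. The last $\nu_y$ of them form a sample without replacement, independently across classes. Hoeffding (1963, Theorem 4) bounds the moment generating function of such a sum by that of sampling with replacement. Their total loss therefore falls $x$ below its conditional mean with probability at most $e^{-2x^2/w}$. A union bound over at most $(T+1)^{2k}$ pairs $(n,\nu)$ proves (11).

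Put $V^t=\sum_y(p^t_y)^2/N^t_y$. Lemma 4 and Cauchy–Schwarz, followed by (10) and (11), give
$$\langle p^t,L^t\rangle\le\frac{\Phi^t-\Phi^{t-w}}w+C\gamma\sqrt\iota+C\sqrt{(d+k)\iota V^t}.$$
Summed over $t>w$, the first terms telescope to at most $\Phi^T$. Lemma 4 and Cauchy–Schwarz also give $\Phi^T\le Tv^*+C\sqrt{(d+k)\iota T}$. By Lemma 2 and (2),
$$\sum_tV^t\le\sum_t\sum_yp^t_y\Big(\frac1{kN^t_y}+4\eta\Big)\le C\iota+4\eta T .$$
One more use of Cauchy–Schwarz, together with $\eta T\ge1$, yields
$$\frac1T\sum_t\langle p^t,L^t\rangle\le v^*+\frac wT+C\gamma\sqrt\iota+C\iota\sqrt{\eta(d+k)}.$$
Insert this in (9), and use $w\le1/\eta$ and $\sqrt{\eta k}\le\gamma$. ∎

## B Proofs of the lower bounds

All instances consist of finitely many points with disjoint attack neighborhoods. For every set $E$ of at most $d$ points, there is a model that is wrong on the neighborhoods of $E$ and right on all the others. Its loss is the indicator of $E$, so the VC dimension is at most $d$.

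We specify the *rare* points of each class. The remaining mass sits on one further point, which our learners always classify correctly. They err only on points not yet seen, so they interpolate.

### B.1 Proof of Theorem 3

Set $\delta=1/2$. We have $\rho(\eta)\le\rho_1+\Lambda/T$, where
$$\rho_1=\min\{1,\ dk/T,\ 1/(\eta T)\},\qquad\Lambda=\min\{T,\ \eta dT,\ d\sqrt k\}.$$

**First instance.** Class $1$ has $d$ equally likely rare points of total mass $\rho_1/10$. The learner errs on all the unseen ones.

Since $\mathbb E\widehat G_1\le1/(10\eta)$, we have $\widehat G_1\le1/\eta$ with probability at least $0.9$. In that case (3) gives $p^t_1\le2/k$ throughout. The expected number of mistakes in rounds with $p_1^t\le2/k$ is at most $d/5$, so this number is below $d/2$ with probability at least $0.6$. Hence $R_T\ge\rho_1/20$ with probability at least $1/2$.

Let $K$ be a large absolute constant. The constants $C$ below do not depend on it. The first instance proves the theorem unless $\Lambda/T>K^3\iota^2\rho_1$. Since $\Lambda/T\le\min\{1,dk/T\}$, we may therefore assume
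$$\Lambda\ge K^3\iota^2/\eta\ge2K^3\iota^2k .$$

**Second instance.** Put
$$r=\Big\lfloor\min\Big\{\frac d2,\frac\Lambda{K\iota}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac\Lambda{K\iota r}\Big\rfloor,\qquad\tau=\Big\lfloor\frac Tm\Big\rfloor,\qquad\lambda=\frac rK .$$
Either $m=1$, or $r\ge d/3$ and $m\le3\Lambda/(K\iota d)$. It follows that
$$r\ge K\iota,\qquad K^2k\iota\le\frac{K^2\iota}{2\eta}\le\frac{\Lambda}{2K\iota}\le mr\le\frac T{K\iota},\qquad m^2\le\frac k2,\qquad m\le\frac{3\eta T}{K\iota}.\tag{12}$$

Each of the classes $1,\dots,m$ has two kinds of rare points:

- $r$ *light* points, each of mass $b=\min\{1/(2r),k/(16T)\}$;
- $n=\lceil rm/k\rceil$ *heavy* points, each of mass $k/(16T)$, with total mass $\varepsilon$.

From (12) and $\tau\ge T/(2m)$ we get
$$n\ge K\iota,\qquad mn\le r,\qquad\varepsilon\le\frac12,\qquad\frac{\varepsilon\tau}3\ge\lambda,\qquad rb\tau\ge\frac1{32}\max\Big\{r,\frac{K\iota}\eta\Big\}.\tag{13}$$

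Split the first $m\tau$ rounds into $m$ slots of length $\tau$. In round $t$ of slot $j$, the learner errs exactly on

- the unseen light points of class $j$, provided $u^t<j\lambda$;
- the unseen heavy points of each class $i$ with $j<i\le m$, provided $\widehat G^t_i<(j-1)\lambda$.

After the last slot it makes no errors. It errs on at most $2r\le d$ points at a time, and it can compute both conditions from the past examples.

By Lemma 1, the following hold with probability at least $1/2$.

1. For each class $y\le m$, the rounds with $p^t_y\le2/k$ reveal at most a third of its light points and at most a third of its heavy points. Indeed, the conditional means of these counts sum to at most $r/8$ and $n/8$.
2. Over any interval $I$, the estimate of class $y$ grows by at least $\frac12\sum_IL^t_y-Ck\iota$. Also $\widehat G_y\le2G_y+Ck\iota$.

We show by induction that the level is at least $j\lambda$ at the end of slot $j$.

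*Before slot $j$.* During a slot $i<j$, the induction hypothesis gives
$$\widehat G^t_j\le(i-1)\lambda+2k\le u^t+1/\eta .$$
So $p^t_j\le2/k$, and at least two thirds of the heavy points of class $j$ stay unseen.

For $j\ge2$, consider the last round before slot $j$ in which $\widehat G_j^t\ge(i-1)\lambda$, where $i$ is the slot of that round. Such a round exists because round $1$ qualifies. After it, class $j$ has risk at least $2\varepsilon/3$ until slot $j$ begins. It therefore enters slot $j$ with estimate at least
$$(i-1)\lambda+(j-1-i)\frac{\varepsilon\tau}3-Ck\iota\ \ge\ (j-2)\lambda-Ck\iota .$$
The final bound is trivial for $j=1$.

*During slot $j$.* Suppose the level is still below $j\lambda$ at the end of the slot. A mistake on class $j$ with $p^t_j>2/k$ has $q^t_j\ge p^t_j$, so it raises the level by at least $\eta^{-1}\log(1+\eta)\ge1/2$. There are thus at most $2\lambda$ such mistakes.

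At least $2r/3-2\lambda\ge r/2$ light points then stay unseen, and class $j$ has risk at least $rb/2$ throughout the slot. By the second item and (3),
$$(j-2)\lambda+\frac{rb\tau}4-Ck\iota\le j\lambda+\frac{\log k}\eta .$$
This gives $rb\tau/4\le2r/K+C\iota/\eta$, which contradicts (13) for large $K$. The induction is complete.

By (3), some class has $\widehat G_y\ge m\lambda$, and $m\lambda\ge Kk\iota$ by (12). For this class, $G_y\ge m\lambda/4\ge\Lambda/(8K^2\iota)$. Since $\Lambda/T\ge\rho_1$, the theorem follows. ∎

### B.2 Proof of Theorem 4

Let $H=1+\log k$. A regret bound controls the estimates by the number of mistakes. Monotone samplers satisfy a converse.

**Lemma 5.** *For a monotone sampler and any $x>0$, at most $xH$ mistakes are made in total on the classes with $\widehat G_y\le x$.*

*Proof.* For $v>0$, let $i(y,v)$ be the position of class $y$ in the order in which the estimates reach $v$. A mistake on $y$ moves its estimate from some $g$ to $g'=g+1/p^t_y$.

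For $v\in(g,g']$, there are $i(y,v)-1$ other classes whose estimates already exceed $g$. Each has probability at least $p^t_y$, so $p^t_y\le1/i(y,v)$. Therefore
$$1=\int_g^{g'}p^t_y\,dv\le\int_g^{g'}\frac{dv}{i(y,v)} .$$
Summing over the mistakes with $g'\le x$ gives at most $\int_0^x\sum_{i\le k}i^{-1}\,dv\le xH$. ∎

We may assume $d\le T$, since $\rho^*=1$ for all $d\ge T$. Let $\rho_2=\min\{\sqrt{d/T},d\sqrt k/T\}$, and let $K$ be a large absolute constant.

Suppose first that $\rho_2\le KH^2k/T$. Use a single rare point of mass $\frac12\min\{1,k/T\}$, on which the learner errs until it is seen. Until then all estimates are zero, so a monotone sampler is uniform. The point stays unseen with probability at least $1/2$, which proves both claims.

From now on, $\rho_2>KH^2k/T$. In particular $d\ge2$ and $\rho^*\le2\rho_2$.

**The instance.** Put $c_1=1/256$ and
$$r=\lfloor d/2\rfloor,\qquad m=\big\lfloor\min\{\sqrt k,\sqrt{T/d}\}\big\rfloor,\qquad\tau=T/m,$$
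$$A=\frac{c_1rm}H,\qquad\lambda=\frac A{32m},\qquad\varepsilon=\frac{c_1\lambda}{\tau H}.$$
Since $rm\ge T\rho_2/6$, both $A/T$ and $\varepsilon$ are at least $c\rho^*/H^2$.

Classes $1,\dots,m$ are *decoys*. Each has $r$ equally likely rare points of total mass $A/\tau\le1$. Class $k$ has $r$ equally likely rare points of total mass $\varepsilon\le1$.

Round $t$ belongs to slot $j(t)=\lceil t/\tau\rceil$. Every slot has between $\tau/2$ and $2\tau$ rounds. In round $t$, the learner errs on the unseen rare points of classes $j(t)$ and $k$. This depends only on the multiset of past examples.

Call a decoy *stale* if more than $r/4$ of its rare points are seen before its slot. Call it *worn* if at least $r/4$ mistakes are made on it. We use three facts.

1. Before its slot, a decoy has estimate zero and hence probability at most $1/k$. So it is stale with probability at most $(4/r)(A/\tau)(T/k)\le4c_1/H$.
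2. A decoy $j$ that is neither stale nor worn keeps half its rare points unseen throughout its slot. So $G_j\ge A/4$.
3. By Lemma 5, at most $4xH/r$ worn decoys have final estimate at most $x$.

**Part (a).** Every decoy has $\mathbb E\widehat G_j\le2A$. The expected number of decoys that are stale or have $\widehat G_j>32A$ is thus at most $m(4c_1+1/16)\le m/8$. With probability at least $3/4$, there are fewer than $m/2$ of them.

By the third fact, at most $128AH/r=m/2$ other decoys are worn. Some decoy is therefore neither stale nor worn, and $R_T\ge A/(4T)$.

**Part (b).** The increments of the estimates are now at most $2k$. By (1),
$$\Pr\big[G_j\ge A/4,\ \widehat G_j\le A/16\big]\le e^{-A/(32k)}\le c_1/H,$$
where the last step uses $A\ge c_1KHk/6$. Call decoy $j$ *bad* if this event occurs or if it is stale. Then $\mathbb E\sum_j\mathbb 1\{j\text{ is bad}\}/j\le5c_1$. With probability at least $1-20c_1$ this sum is at most $1/4$, and then at most $j/4$ of the first $j$ decoys are bad, for every $j$.

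At most $8\lambda jH/r\le j/4$ worn decoys have final estimate at most $2\lambda j$. A decoy that is neither bad nor worn has final estimate above $A/16\ge2\lambda j$. The estimate of a decoy does not change after its slot. Hence, at the end of slot $j$,
$$\text{at least } j/2 \text{ decoys have estimates above } 2\lambda j.\tag{14}$$

For class $k$,
$$\mathbb E\sum_t\frac{\widehat G^{t+1}_k-\widehat G^t_k}{j(t)}\le2\tau\varepsilon H=2c_1\lambda .$$
So with probability at least $1-2c_1$, we have $\widehat G^t_k\le\lambda j(t)$ for all $t$. In any slot $j\ge2$, statement (14) then places at least $(j-1)/2$ decoys above class $k$. Monotonicity gives $p^t_k\le2/j(t)$, which also holds trivially in slot $1$.

The expected number of mistakes on class $k$ in rounds with $p^t_k\le2/j(t)$ is at most $4\tau\varepsilon H\le c_1r$. This number is below $r/2$ with probability at least $1-2c_1$.

All three events hold with probability at least $1-24c_1>1/2$. The first appearance of a rare point of class $k$ is always a mistake, so at least half of these points never appear. They have mass at least $\varepsilon/2$, and every iterate misclassifies them. ∎
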